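# Identification of Linear Operators Beyond the Area Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable identification of a linear operator from one input–output pair requires the support of its spreading function to have area at most $1$, or at most $1/2$ if the support is unknown. We ask what remains of these limits when the output only has to determine the operator. We show that every support region of finite area, bounded or not, is then identifiable, and that no weaker condition on the growth of the area suffices. For classes defined by delay and Doppler profiles, the exact limit is the Fourier uncertainty principle. In particular, a convex region is identifiable if and only if it contains no line. Finally, one explicit Dirac train identifies all operators with compactly supported spreading function, without knowledge of the support. On a time window of length $R$ it amplifies noise by at most $e^{CR}$, and above area $1$ every probing signal amplifies noise by at least $e^{cR}$.

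## I. Introduction

Time-varying channels in communications and radar are modeled as operators of the form
$$
(Hx)(t)=\iint s_H(\tau,\nu)\,x(t-\tau)\,e^{j2\pi\nu t}\,d\nu\,d\tau, \tag{1}
$$
where $s_H$ is the spreading function. The identification problem is to recover $H$ from its response to one probing signal $x$. Kailath [2] and Bello [3] found that the decisive quantity is the area of the support of $s_H$, with critical value $1$. Rigorous proofs were given in [4], [5]. Heckel and Bölcskei [1] showed that the critical value is $1/2$ when the support is unknown, and that it returns to $1$ for almost all operators.

Two notions are defined in [1]. *Identifiability* means that $H\mapsto Hx$ is injective. *Stable identifiability* means that this map is bi-Lipschitz. The converse theorems just quoted concern the second notion. For the periodic Dirac trains used in [1], [5], the two notions coincide [6, Thm. 2.8], and counting degrees of freedom suggests that they always do. We ask whether this is so: where is the limit of identifiability itself?

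*Contributions.* Every support of finite area is identifiable, and this is optimal among conditions on the growth of the area (Theorem 2). Many supports of infinite area are identifiable too. For classes defined by delay and Doppler profiles, identifiability is equivalent to an uncertainty principle for the two profiles (Theorem 3). This gives exact criteria for convex supports, causal operators, and Gaussian decay. For bounded supports we give an explicit probing signal with a linear recovery algorithm, and we determine the optimal order of the noise amplification above area $1$ (Theorem 4).

*Relation to previous work.* Existing identification results cover supports of area at most $1$ [1], [4]–[7], discrete spreading functions [8], [9], and finite-dimensional classes [10]. Beyond area $1$, second-order statistics of random channels can be recovered [11]. We know of no earlier uniqueness theorem for all operators supported on a region of area greater than $1$.

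In the sampling of functions, a gap between uniqueness and stability was found by Landau [12]. The closest analogue of Theorem 2 is due to Olevskii and Ulanovskii [13]: every spectrum of finite measure admits a uniformly discrete uniqueness set. Our proof of Theorem 2 uses the Zak-transform reduction of [5], [1], a periodization argument in the manner of Benedicks [14], and Tao's uncertainty principle [15]. Its sharpness uses a construction of Nazarov and Olevskii [16]. Other borrowed ideas are credited where they appear.

*Notation.* We write $\hat f(\xi)=\int f(t)e^{-j2\pi\xi t}dt$ and $x_{\tau,\nu}(t)=e^{j2\pi\nu t}x(t-\tau)$. The $L^2$ norm is $\|\cdot\|$, area is $\mathcal A(\cdot)$, and $Q_R=[-R,R]^2$. The Schwartz space is $\mathcal S$, and $\mathcal S'$ is the space of tempered distributions. We set $0\cdot\infty=0$. A property holds for *generic* elements of a complete metric space if it holds on a dense $G_\delta$ set.

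## II. Problem Formulation

Let $\mathcal H$ be the Hilbert space of operators (1) with $\|H\|:=\|s_H\|<\infty$. For measurable $M\subseteq\mathbb R^2$, let $\mathcal H_M$ consist of those $H$ with $s_H=0$ outside $M$. Put
$$
h_H(t,\tau)=\int s_H(\tau,\nu)e^{j2\pi\nu t}d\nu,\qquad
\kappa_H(\xi,\omega)=\int s_H(\tau,\xi-\omega)e^{-j2\pi\omega\tau}d\tau .
$$
Then
$$
(Hx)(t)=\int h_H(t,t-t')x(t')\,dt',\qquad
\widehat{Hx}(\xi)=\int\kappa_H(\xi,\omega)\hat x(\omega)\,d\omega, \tag{2}
$$
and $\|Hx\|\le\|H\|\|x\|$.

### A. Probing signals

Let $\mathcal B$ be the space of complex Radon measures with
$$
\|x\|_{\mathcal B}:=\sup_t\int e^{-|t-t'|}\,d|x|(t')<\infty .
$$
It contains $L^2$, the bounded functions, and the periodic Dirac trains. The response to a measure or distribution is defined by $\langle Hx,\psi\rangle=\langle x,H^*\psi\rangle$ for $\psi\in C_c^\infty$. This makes sense for all $x\in\mathcal S'$ if $s_H\in\mathcal S(\mathbb R^2)$. It makes sense for $x\in\mathcal B$ whenever each $H^*\psi$ is continuous and $|x|$-integrable.

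If $\mathcal A(M)<\infty$ and $H\in\mathcal H_M$, then $s_H\in L^1$. For $x\in\mathcal B$, Fubini's theorem shows that $Hx$ is the locally integrable function given by the first formula in (2), and
$$
\langle Hx,\psi\rangle=\iint_M s_H(\tau,\nu)\langle x_{\tau,\nu},\psi\rangle\,d\nu\,d\tau,
\qquad |\langle x_{\tau,\nu},\psi\rangle|\le C_\psi\|x\|_{\mathcal B}. \tag{3}
$$

### B. Identifiability

**Definition 1** ([1]). The signal $x$ *identifies* $\mathcal Q\subseteq\mathcal H$ if $H\mapsto Hx$ is injective on $\mathcal Q$. It *stably identifies* $\mathcal Q$ if $\|H_1x-H_2x\|$ is bounded above and below by positive multiples of $\|H_1-H_2\|$ on $\mathcal Q$. The class $\mathcal Q$ is *(stably) identifiable* if such an $x$ exists.

When we say that $x$ fails to identify a linear class, we exhibit a nonzero member $H$ for which $Hx$ is defined and equals $0$.

### C. Delay and Doppler profiles

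A *weight* is a measurable function $u:\mathbb R\to[1,\infty]$. The value $\infty$ expresses a support constraint. For weights $u,v$, set
$$
\mathcal H(u,v)=\Big\{H:\iint|s_H(\tau,\nu)|^2\big(u(\tau)^2+v(\nu)^2\big)\,d\nu\,d\tau<\infty\Big\}.
$$
The weight $u_r(t)=\inf_{|t'-t|<r}u(t')$ describes the same profile with a tolerance of $r$. Note that $(u_r)_\rho=u_{r+\rho}$.

**Definition 2.** The pair $(u,v)$ is *annihilating* if $f=0$ is the only function with $uf\in L^2$ and $v\hat f\in L^2$.

## III. Main Results

We first recall the stable theory. As in [1], $\mathcal X(\Delta)$ denotes the operators whose spreading function is supported on an unknown union of cells of a finite grid, of total area at most $\Delta$.

**Theorem 1** ([4], [5], [1]). *The class $\mathcal H_M$ is stably identifiable if $M$ is compact and $\mathcal A(M)<1$. It is not if $M$ is open and $\mathcal A(M)>1$. For $\mathcal X(\Delta)$ the threshold is $\Delta=1/2$.*

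Without stability, the critical area is infinite.

**Theorem 2.**

1. *Let $M$ be measurable with $\mathcal A(M)<\infty$. Then some $x\in\mathcal B$ identifies $\mathcal H_M$, and even $\bigcup_R\mathcal H_{M\cup Q_R}$.*
2. *Let $\Phi(R)$ increase to infinity, however slowly. There is a set $M$ with $\mathcal A(M\cap Q_R)\le\Phi(R)$ for all large $R$ such that no $x\in\mathcal B$ identifies $\mathcal H_M$.*

The next theorem says what takes the place of area.

**Theorem 3.** *Let $u,v$ be weights.*

1. *If $(u_r,v_\rho)$ is annihilating for some $\rho>0$ and all $r>0$, then a generic $x\in\mathcal S$ identifies $\mathcal H(u,v)$.*
2. *If $(u,v)$ is not annihilating and $\rho>0$, then no $x\in\mathcal S'$ identifies $\mathcal H(u_\rho,v_\rho)$.*

*Consequently, $\bigcup_{r>0}\mathcal H(u_r,v_r)$ is identifiable if and only if $(u_r,v_r)$ is annihilating for every $r>0$.*

The last statement follows by applying the two parts to $(u_n,v_n)$, $n\in\mathbb N$, and intersecting countably many dense $G_\delta$ sets. Classical uncertainty principles now give sharp criteria, proved in the appendix.

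**Corollary 1.**

* (a) *Let $M$ be closed and convex with nonempty interior. Then $\mathcal H_M$ is identifiable if and only if $M$ contains no line.*
* (b) *Let $W:[0,\infty)\to[0,\infty)$ be nondecreasing. The causal operators ($s_H=0$ for $\tau<0$) with $s_He^{W(|\nu|)}\in L^2$ are identifiable if and only if $\int_1^\infty W(\nu)\nu^{-2}d\nu=\infty$. The causal operators with no Doppler shift in a fixed nonempty open interval are also identifiable.*
* (c) *Let $a,b>0$. The operators with $|s_H|$ bounded by a polynomial times $e^{-\pi(a\tau^2+b\nu^2)}$ are identifiable if and only if $ab>1$.*

For example, one Schwartz function identifies all operators supported on a quadrant, while no signal identifies a strip, however thin.

The signals above come from Baire's theorem. For bounded supports there is an explicit one. List the integer pairs $(N,l)$ with $N\ge1$ and $0\le l<N^2$ in lexicographic order, starting at position $0$. For $k\ge1$, let $(N_k,l_k)$ be the pair whose position is the exponent of $2$ in $k$. Define the frequency-hopping Dirac train
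$$
x_*(t)=\sum_{k\ge1}\frac1{N_k}\sum_{2^k\le n/N_k<2^{k+1}}e^{j2\pi l_kn/N_k^2}\,\delta\Big(t-\frac n{N_k}\Big). \tag{4}
$$
It lies in $\mathcal B$. We measure $H$ on a time window by
$$
\|H\|_R^2=\int_{|t|\le R}\int|h_H(t,\tau)|^2\,d\tau\,dt ,
$$
which increases to $\|H\|^2$ as $R\to\infty$.

**Theorem 4.**

1. *For every bounded $M$ there is a constant $C$ such that*
$$
\|H\|_R\le e^{CR}\|Hx_*\|+Ce^{-R}\|H\|\qquad(H\in\mathcal H_M,\ R\ge1). \tag{5}
$$
2. *For every open $M$ with $\mathcal A(M)>1$ there is a $c>0$ with the following property. For each $x\in\mathcal S'$ and all sufficiently large $R$, some $H\in\mathcal H_M$ satisfies*
$$
\|H\|=1,\qquad \|H\|_R\ge1-e^{-cR},\qquad\|Hx\|\le e^{-cR}.
$$

Applying (5) to differences shows that $x_*$ identifies all operators with compactly supported spreading function. In particular, it identifies $\mathcal X(\Delta)$ for every $\Delta$ and every grid, with no exceptional operators.

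The two parts match in order. For large $R$, every $H\in\mathcal H_M$ with $\|H\|_R\ge\|H\|/2$ satisfies $\|Hx_*\|\ge e^{-CR}\|H\|/4$. Above area $1$, no signal achieves a subexponential loss. Optimizing $R$ in (5) also gives local Hölder stability: if $\|H\|\le1$, then $\|H\|_{R_0}\le C'\|Hx_*\|^{1/(C+1)}$, where $C'$ depends on $M$ and $R_0$. Our constant $C$ is large, and we do not determine the best $C$ or $c$.

## IV. Necessity in Theorems 2 and 3

Both converses use a formula that builds, from $x$ itself, an operator that annihilates $x$. It is a time-frequency localized form of the cross-relation $f*(g*x)=g*(f*x)$ used in blind channel identification [17]. Let $\varphi(t)=e^{-\pi t^2}$ and
$$
V_x(\tau,\nu)=\int\varphi(t-\tau)e^{-j2\pi\nu t}x(t)\,dt .
$$
The signal $x=0$ identifies no nonzero space, so we assume $x\ne0$.

**Lemma 1.** *Let $f,g$ be linearly independent. Assume either $x\in\mathcal S'$ and $f,g\in\mathcal S$, or $x\in\mathcal B$ and $f,g\in L^2$. Then*
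$$
s_H(\tau,\nu)=\big[f(\tau)\hat g(\nu)-g(\tau)\hat f(\nu)\big]\,V_x(\tau,\nu) \tag{6}
$$
*defines a nonzero $H\in\mathcal H$ with $Hx=0$.*

*Proof.* In the first case $V_x$ and its derivatives grow at most polynomially, so $s_H$ is a Schwartz function. In the second case $V_x$ is bounded, so $s_H\in L^2$. The function $V_x$ is real-analytic and not identically zero, hence nonzero almost everywhere. The bracket is nonzero by linear independence. Thus $H\neq0$.

Inverting the Fourier transform in $\nu$ gives $h_H(t,t-t')=\int K(t,t',t'')x(t'')\,dt''$, where
$$
K(t,t',t'')=\big[f(t-t')g(t-t'')-g(t-t')f(t-t'')\big]\,\varphi(t'+t''-t).
$$
For $\psi\in C_c^\infty$ we therefore have
$$
\langle Hx,\psi\rangle=\iint\Theta(t',t'')\,x(t')x(t'')\,dt''dt',\qquad
\Theta(t',t'')=\int K(t,t',t'')\overline{\psi(t)}\,dt .
$$
Since $\Theta$ is antisymmetric, this vanishes provided the two integrations can be exchanged.

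In the first case $\Theta\in\mathcal S(\mathbb R^2)$, which suffices. In the second case $\Theta$ is continuous. Let $f_n$ and $g_n$ be the $L^2$ norms of $f$ and $g$ on $\operatorname{supp}\psi-[n,n+1]$. These sequences are square summable, and on $[n,n+1]\times[m,m+1]$ we have
$$
|\Theta|\le C(f_ng_m+g_nf_m)e^{-|n+m|}.
$$
The right side is summable over $n$ and $m$. Hence $H^*\psi$ is continuous and $|x|$-integrable, and Fubini's theorem applies. ∎

*Proof of Theorem 3, part 2.* Take $f_0\ne0$ with $uf_0,\,v\hat f_0\in L^2$. Choose nonzero $b_1,b_2$ with $b_1,\hat b_2\in C_c^\infty(-\rho,\rho)$. Put $f=b_2\cdot(b_1*f_0)$ and $g=f'$. Then $f\in\mathcal S$, and $f\neq0$ because $\hat b_1$ and $b_2$ have isolated zeros. A nonzero Schwartz function and its derivative are linearly independent.

By the Cauchy–Schwarz inequality,
$$
u_\rho(t)\,|(b_1^{(i)}*f_0)(t)|\le\|b_1^{(i)}\|\,\|uf_0\|,\qquad
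v_\rho(\xi)|\hat f(\xi)|\le\|\hat b_2\|\,\|v\hat f_0\|\sup_{|\xi'-\xi|<\rho}|\hat b_1(\xi')| .
$$
So $u_\rho f$, $u_\rho g$, $v_\rho\hat f$ and $v_\rho\hat g$ decay faster than any power. The operator (6) therefore lies in $\mathcal H(u_\rho,v_\rho)$. ∎

*Proof of Theorem 2, part 2.* We run the iteration of Nazarov and Olevskii [16], keeping track of the spectrum. Take a nonzero $F_0\in\mathcal S$ with $0\le F_0\le1$, $\int F_0\le1$, and spectrum in $[-1,1]$. Put $\Omega_0=1$. With $k_n>10\Omega_n$ to be chosen, define
$$
G_n=F_n(1-F_n),\qquad F_{n+1}=F_n+G_n\cos(2\pi k_nt),\qquad\Omega_{n+1}=k_n+2\Omega_n .
$$
By induction, $0\le F_n\le1$, $\int F_n=\int F_0$, and $F_n$ has spectrum in $[-\Omega_n,\Omega_n]$.

The increment $F_{n+1}-F_n$ has spectrum in $\pm k_n+[-2\Omega_n,2\Omega_n]$ and squared norm $\|G_n\|^2/2$. The increments are orthogonal to each other and to $F_0$. Since $\|F_n\|^2\le\int F_n\le1$, we get $G_n\to0$ and $F_n\to f\ne0$ in $L^2$. Thus $f(1-f)=0$, so $f$ is the indicator function of a set $A$ of measure at most $1$.

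Let $g(t)=e^{j2\pi t}f(t)$. The functions $f$ and $g$ are linearly independent, and both have spectrum in
$$
B=[-2,2]\cup\bigcup_n\big(\pm k_n+[-3\Omega_n,3\Omega_n]\big).
$$
By Lemma 1, no $x\in\mathcal B$ identifies $\mathcal H_{A\times B}$.

The numbers $\Omega_0,\dots,\Omega_n$ are fixed before $k_n$ is chosen. We may therefore require
$$
\Phi(k_n-3\Omega_n)\ge4+12(\Omega_0+\dots+\Omega_n).
$$
Then $B\cap[-R,R]$ has measure at most $\Phi(R)$ for all $R\ge k_0$. Take $M=A\times B$. ∎

## V. Sufficiency in Theorems 2 and 3

Both proofs use signals $x_0+\lambda x_1$, where $x_0$ is sparse in time and $x_1$ is sparse in frequency. If $H$ annihilates the sum, then $Hx_1=-Hx_0/\lambda$ is sparse in both domains. An uncertainty principle then forces it to be zero, or small. This works however small $\lambda$ is, so such signals are dense. The following lemma combines countably many of these tests into one signal.

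Fix a countable set $\Psi\subset C_c^\infty$ on which only the zero distribution vanishes.

**Lemma 2.** *Let $\mathcal Q\subseteq\mathcal H$ be a linear space such that $\mathcal Q\setminus\{0\}$ is a countable union of weakly compact sets $\mathcal C$. Let $X$ be a complete metric space of probing signals. Suppose that for each $\mathcal C$:*

* (i) *if $H_i\to H$ weakly in $\mathcal C$ and $x^{(i)}\to x$ in $X$, then $\langle H_ix^{(i)},\psi\rangle\to\langle Hx,\psi\rangle$ for all $\psi\in\Psi$;*
* (ii) *the set $G(\mathcal C)=\{x\in X: Hx\ne0\text{ for all }H\in\mathcal C\}$ is dense.*

*Then a generic $x\in X$ identifies $\mathcal Q$.*

*Proof.* Suppose $x^{(i)}\to x$ and $H_ix^{(i)}=0$ with $H_i\in\mathcal C$. A subsequence of $H_i$ converges weakly to some $H\in\mathcal C$, and (i) gives $Hx=0$. So each $G(\mathcal C)$ is open. By Baire's theorem their intersection is a dense $G_\delta$ set, and each of its elements identifies $\mathcal Q$. ∎

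### A. Proof of Theorem 3, part 1

Take $X=\mathcal S$. Condition (i) follows from $\|Hx\|\le\|H\|\|x\|$. Fix $w\neq0$ with $\hat w\in C_c^\infty(-\rho,\rho)$. The signals $x_1=w_{t_0,\omega}$ with $t_0,\omega\in\mathbb Q$ span a dense subspace of $L^2$. Hence $\mathcal H(u,v)\setminus\{0\}$ is the countable union of the sets
$$
\mathcal C=\Big\{H:\iint|s_H|^2(u^2+v^2)\le K,\quad|\langle Hx_1,\psi\rangle|\ge1/K\Big\},\qquad K\in\mathbb N,\ \psi\in\Psi .
$$
The first condition defines a closed bounded convex set, and the second is weakly closed. So $\mathcal C$ is weakly compact.

The signals $x_0+\lambda x_1$ with $x_0\in C_c^\infty$ and $\lambda\ne0$ are dense in $\mathcal S$. We claim that they all lie in $G(\mathcal C)$. Let $H\in\mathcal C$ and $\operatorname{supp}x_0\subset(-r,r)$. By (2),
$$
|(Hx_0)(t)|^2\le\|x_0\|^2\int_{|t-\tau|<r}|h_H(t,\tau)|^2d\tau,
$$
$$
|\widehat{Hx_1}(\xi)|^2\le\|x_1\|^2\int_{|\xi-\omega-\nu|<\rho}|\kappa_H(\xi,\xi-\nu)|^2d\nu .
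$$
On these domains of integration, $u_r(t)\le u(\tau)$ and $v_\rho(\xi-\omega)\le v(\nu)$. Integrating in $t$ and $\xi$ and using Plancherel's theorem shows that $u_r\,Hx_0$ and $v_\rho(\cdot-\omega)\widehat{Hx_1}$ are in $L^2$.

If $H(x_0+\lambda x_1)=0$, then $f(t)=e^{-j2\pi\omega t}(Hx_1)(t)$ satisfies both $u_rf\in L^2$ and $v_\rho\hat f\in L^2$. Hence $Hx_1=0$, which contradicts $H\in\mathcal C$. Lemma 2 completes the proof. ∎

### B. Proof of Theorem 2, part 1

A set of finite area can project onto all of both axes, so $Hx_0$ and $\widehat{Hx_1}$ need not vanish anywhere. We restore sparsity by periodizing both signals.

*Step 1: the setting.* Let $X$ be the unit ball of $\mathcal B$ with the vague topology, that is, convergence against continuous functions of compact support. It is compact and metrizable. If $x^{(i)}\to x$ vaguely with bounded norms, then (3) and dominated convergence on $M$ give
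$$
\sup_{H\in\mathcal H_M,\ \|H\|\le1}|\langle H(x^{(i)}-x),\psi\rangle|\to0. \tag{7}
$$
This implies (i).

For $x_1(t)=e^{j2\pi\omega t}$ we have
$$
(Hx_1)(t)=e^{j2\pi\omega t}\iint s_H(\tau,\nu)e^{j2\pi(\nu t-\omega\tau)}\,d\nu\,d\tau .
$$
If $H\ne0$, this is a nonzero function for some rational $\omega$. So $\mathcal H_M\setminus\{0\}$ is the union of the weakly compact sets
$$
\mathcal C=\{H\in\mathcal H_M:\|H\|\le K,\ |\langle Hx_1,\psi\rangle|\ge1/K\},\qquad \omega\in\mathbb Q,\ \psi\in\Psi,\ K\in\mathbb N .
$$
Fix one such $\mathcal C$. It remains to prove (ii).

*Step 2: periodic approximations.* Finitely supported measures $x_0$ with $\|x_0\|_{\mathcal B}<1$ are dense in $X$. To see this, truncate a given measure, scale it down slightly, and move its mass to a fine grid. Moving mass by at most $\eta$ increases the norm by a factor of at most $e^\eta$. Fix such an $x_0$, with $J$ atoms, and $\lambda>0$ with $\|x_0\|_{\mathcal B}+3\lambda<1$.

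For a prime $p$, put $T=p^{-1/2}$. For a $p$-periodic sequence $\mathbf c$, write $x^{\mathbf c}=\sum_nc_n\delta(t-nT)$. We use two such sequences.

* Move each atom of $x_0$ to a nearest point of $T\mathbb Z$, and periodize with period $pT=\sqrt p$. This gives $x^{\mathbf c}$, where $\mathbf c$ has at most $J$ nonzero entries per period.
* Put $d_n=Te^{j2\pi ln/p}$ with $l=\lfloor\omega\sqrt p\rfloor$.

As $p\to\infty$, we have $x^{\mathbf c}\to x_0$ and $x^{\mathbf d}\to x_1$ vaguely. Moreover, $\limsup\|x^{\mathbf c}\|_{\mathcal B}\le\|x_0\|_{\mathcal B}$ and $\|x^{\mathbf d}\|_{\mathcal B}\le3$. So $x^{\mathbf c}+\lambda x^{\mathbf d}$ eventually lies in $X$ and tends to $x_0+\lambda x_1$. Since $\lambda$ can be arbitrarily small, it suffices to show that $x^{\mathbf c}+\lambda x^{\mathbf d}\in G(\mathcal C)$ for all large $p$.

*Step 3: reduction to dimension $p$.* Let $U=[0,T)^2$. For a $p$-periodic sequence $\mathbf a$ and $(\tau,\nu)\in U$, define $\mathbf z_{\mathbf a}(\tau,\nu)\in\mathbb C^p$ by
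$$
[\mathbf z_{\mathbf a}(\tau,\nu)]_n=\sum_{k,m\in\mathbb Z}s_H(\tau+kT,\nu+mT)\,e^{j2\pi mT\tau}\,e^{j2\pi mn/p}\,a_{n-k}. \tag{8}
$$
The sum converges absolutely in $L^1(U)$ because $s_H\in L^1$. From (2) and $T^2=1/p$,
$$
(Hx^{\mathbf a})(\tau+nT)=\int_0^Te^{j2\pi\nu(\tau+nT)}[\mathbf z_{\mathbf a}(\tau,\nu)]_n\,d\nu .
$$
Replacing $n$ by $n+qp$ multiplies the integrand by $e^{j2\pi q\nu/T}$. By uniqueness of Fourier coefficients,
$$
Hx^{\mathbf a}=0\iff\mathbf z_{\mathbf a}=0\ \text{ a.e. on }U. \tag{9}
$$

*Step 4: an exceptional set.* Put $\varepsilon(D)=\mathcal A(M\setminus Q_D)$, which tends to $0$. Let $\gamma=1/(9C_\psi K^2)$. Choose first $D_0$ and then $D$, both independent of $p$, so that
$$
\varepsilon(D_0)+(2D_0+2)^2(2J+2)\,\varepsilon(D)\le\gamma^2 .
$$
For $(\tau,\nu)\in U$, let $N(\tau,\nu)$ be the number of points of $(\tau,\nu)+T\mathbb Z^2$ in $M\setminus Q_D$. Then $\int_UN=\varepsilon(D)$. Hence the set
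$$
E=\{(\tau,\nu)\in U:N(\tau,\nu)>p/(2J+2)\}
$$
has area at most $(2J+2)\varepsilon(D)/p$. At most $(2D_0\sqrt p+2)^2$ translates of $U$ by $T\mathbb Z^2$ meet $Q_{D_0}$. Therefore
$$
\mathcal A\big(M\cap(E+T\mathbb Z^2)\big)\le\gamma^2. \tag{10}
$$

*Step 5: the uncertainty principle.* Suppose $H\in\mathcal C$ annihilates $x^{\mathbf c}+\lambda x^{\mathbf d}$. By (9), $\mathbf z_{\mathbf d}=-\mathbf z_{\mathbf c}/\lambda$ almost everywhere.

Fix $(\tau,\nu)\in U\setminus E$. Among the pairs $(k,m)$ with $(\tau+kT,\nu+mT)\in M$, each of $k$ and $m$ takes at most
$$
n_p=2D\sqrt p+1+\frac p{2J+2}
$$
distinct values. By (8), the vector $\mathbf z_{\mathbf c}$ is supported on the corresponding translates $k+\operatorname{supp}\mathbf c$. It thus has at most $Jn_p$ nonzero entries. The vector $\mathbf z_{\mathbf d}$ is a combination of the characters $e^{j2\pi(l+m)n/p}$. Its discrete Fourier transform thus has at most $n_p$ nonzero entries.

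For $p$ prime, a nonzero vector in $\mathbb C^p$ and its discrete Fourier transform together have at least $p+1$ nonzero entries [15]. But $(J+1)n_p\le p$ for large $p$. Hence $\mathbf z_{\mathbf d}=0$ almost everywhere on $U\setminus E$.

Let $H'$ have spreading function $s_H\mathbf 1_{E+T\mathbb Z^2}$. Applying (9) to $H-H'$ gives $Hx^{\mathbf d}=H'x^{\mathbf d}$. By (3), (10) and the Cauchy–Schwarz inequality,
$$
|\langle Hx^{\mathbf d},\psi\rangle|\le3C_\psi\|s_{H'}\|_{L^1}\le3C_\psi K\gamma=\frac1{3K}.
$$
By (7), $|\langle H(x^{\mathbf d}-x_1),\psi\rangle|\le1/(3K)$ for large $p$, uniformly in $H\in\mathcal C$. These two bounds contradict $|\langle Hx_1,\psi\rangle|\ge1/K$, which proves (ii).

By Lemma 2, a generic $x\in X$ identifies $\mathcal H_M$. Applying this to $M\cup Q_R$ for all $R\in\mathbb N$ gives the statement about the union. ∎

## VI. Recovering the Spreading Function

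We prove Theorem 4, part 1, by a linear algorithm that recovers $h_H$, and hence $s_H$. It combines two classical devices: stepped-frequency sounding and extrapolation of band-limited functions. Let $M\subseteq Q_D$ with $D\in\mathbb N$, and put $N=300D$.

*1) Splitting into tones.* For $0\le l<N^2$, define a function $F_l$ with values in $L^2([0,1/N))$ by
$$
F_l(t)(r)=\sum_me^{-j2\pi lm/N^2}\,h_H(t+r,\ r+m/N).
$$
Only $|m|\le DN$ contribute, and $2DN+1\le N^2$. So an inverse discrete Fourier transform in $l$ recovers $h_H$ from the $F_l$. Parseval's identity gives
$$
\|H\|_R^2\le\frac1{N^2}\sum_l\int_{|t|\le R+1}\|F_l(t)\|^2dt,\qquad\int\|F_l(t)\|^2dt\le N^2\|H\|^2 . \tag{11}
$$
Each $F_l$ is band-limited to $[-D,D]$. Hence
$$
\|F_l^{(n)}(t)\|\le(2\pi D)^n\sqrt{2D}\,N\|H\|\qquad\text{for all }n\text{ and }t. \tag{12}
$$

*2) Reading off samples.* The indices $k$ with $(N_k,l_k)=(N,l)$ form an infinite arithmetic progression. So for each $l$ and each $R\ge1$, one of them has $A:=2^k\in[R+8D,\,KR]$, where $K$ depends only on $D$.

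Consider the $n=NA/2$ nodes $t_q=q/N$ in $[5A/4,7A/4)$. All impulses of $x_*$ that affect the output at time $t_q+r$, $0\le r<1/N$, lie in $[A,2A)$. Thus (2) and (4) give
$$
(Hx_*)(t_q+r)=\frac1Ne^{j2\pi lq/N^2}F_l(t_q)(r).
$$
The samples $F_l(t_q)$ can therefore be read off the output, and $\|F_l(t_q)\|\le N\|Hx_*\|$.

*3) Extrapolating.* Estimate $F_l$ by its Lagrange interpolation polynomial at these nodes. For $|t|\le R+1$ we have $|t-t_q|\le3A$. The absolute values of the Lagrange basis polynomials at $t$ therefore sum to at most
$$
\sum_{i=0}^{n-1}\frac{(3AN)^{n-1}}{i!\,(n-1-i)!}=\frac{(6AN)^{n-1}}{(n-1)!}\le e^{6AN}.
$$
Apply the Lagrange remainder formula to $\operatorname{Re}\langle F_l(t),a\rangle$ for unit vectors $a$. By (12), the interpolation error is at most $\sqrt{2D}\,N\|H\|$ times
$$
\frac{(6\pi DA)^n}{n!}\le\Big(\frac{12\pi eD}N\Big)^n\le e^{-n}\le e^{-2R}.
$$
Hence, for $|t|\le R+1$,
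$$
\|F_l(t)\|\le Ne^{6NKR}\|Hx_*\|+\sqrt{2D}\,Ne^{-2R}\|H\| .
$$
Inserting this into (11) proves (5). ∎

## VII. Noise Sensitivity for All Probing Signals

We prove Theorem 4, part 2. The argument is Kailath's count of degrees of freedom [2], made exponentially accurate by iterated-convolution cutoffs [18, Sec. 1.3]. Below, constants $C$ may depend on $M$, $x$ and the orders of derivatives and decay, but not on $R$.

Choose $J$ disjoint closed squares $(\tau_k,\nu_k)+[0,\ell]^2$ in $M$ with $J\ell^2>1$. Choose $\delta>0$ such that the enlarged squares $(\tau_k,\nu_k)+[-2\delta,\ell+2\delta]^2$ are still disjoint and contained in $M$. They lie in some $Q_D$. Fix $\theta\in(0,1)$ with $J\ell^2\theta^2>1$, and put
$$
\eta=(1-\theta)/2,\qquad P=\lfloor\pi\delta\eta R/e\rfloor .
$$

*The cutoff.* Let $b\in C_c^\infty(-\delta/2,\delta/2)$ be a probability density. Let $\mu$ be the uniform density on $[-\delta/(2P),\delta/(2P)]$. Set
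$$
\chi=\mathbf 1_{[-\delta,\ell+\delta]}*b*\mu^{*P}.
$$
Then $\chi=1$ on $[0,\ell]$, $\chi$ vanishes outside $[-2\delta,\ell+2\delta]$, and each derivative of $\chi$ is bounded independently of $R$.

For $|\omega|\ge\eta R$ we have $|\hat\mu(\omega)|\le P/(\pi\delta|\omega|)\le1/e$. Also $|\hat\mu^{(i)}|\le(\pi\delta/P)^i$ everywhere. By the product rule, the $i$th derivative of $\hat\mu^P$ is at most $(\pi\delta e)^ie^{-P}$ for $|\omega|\ge\eta R$. Since $\hat b\in\mathcal S$, for all fixed $i$ and $\alpha$ we obtain
$$
|\hat\chi^{(i)}(\omega)|\le Ce^{-P}|\omega|^{-\alpha}\qquad(|\omega|\ge\eta R). \tag{13}
$$

*Counting dimensions.* Consider the spreading functions
$$
s_H(\tau,\nu)=\sum_{k=1}^J\ \sum_{|m|,|n|\le\theta\ell R}a_{kmn}\,\chi(\tau-\tau_k)\chi(\nu-\nu_k)\,e^{j2\pi(m\tau+n\nu)/\ell}.
$$
They lie in $C_c^\infty(M)$, so $y=Hx\in\mathcal S$. Orthogonality on the inner squares gives $\|H\|^2\ge\ell^2\sum|a_{kmn}|^2$. This space has dimension at least $J(2\theta\ell R-1)^2$, which exceeds $4R^2+1$ for large $R$. It therefore contains an $H$ with $\|H\|=1$ and
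$$
\hat y\big(q/(2R)\big)=0\qquad\text{for all integers }|q|\le2R^2. \tag{14}
$$
Its coefficients satisfy $\sum|a_{kmn}|\le CR$.

*Tails.* Let $|t|\ge R$. Each term of $h_H(t,t-t')$ contains a factor $\hat\chi(-t-n/\ell)$, and $|t+n/\ell|\ge\eta|t|$. As a function of $t'$, this kernel is supported in $|t'-t|\le D$. By (13), its $i$th derivative is at most $CR^{i+1}e^{-P}|t|^{-\alpha}$.

Likewise, let $|\xi|\ge R$. The kernel $\kappa_H(\xi,\omega)$ is supported in $|\omega-\xi|\le D$. Each of its terms is $\chi(\xi-\omega-\nu_k)\,\hat\chi(\omega-m/\ell)$ times a coefficient and an exponential in $\omega$ of frequency $O(R)$. For large $R$ we have $|\omega-m/\ell|\ge\eta|\xi|$ on the support. So the $i$th derivative in $\omega$ is at most $CR^{i+1}e^{-P}|\xi|^{-\alpha}$.

The tempered distributions $x$ and $\hat x$ have finite order and polynomial growth. Using (2) and taking $\alpha$ large gives
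$$
|y(t)|\le Ce^{-P}t^{-2}\quad(|t|\ge R),\qquad|\hat y(\xi)|\le Ce^{-P}\xi^{-2}\quad(|\xi|\ge R). \tag{15}
$$
The bound on $h_H$ also gives $1-\|H\|_R^2\le Ce^{-2P}$.

*Conclusion.* Poisson summation gives
$$
\sum_{i\in\mathbb Z}y(t+2Ri)=\frac1{2R}\sum_{q\in\mathbb Z}\hat y\Big(\frac q{2R}\Big)e^{j\pi qt/R}.
$$
By (14) and (15), the right side is at most $Ce^{-P}$ in modulus. For $|t|\le R$, the terms with $i\ne0$ on the left obey the same bound in total. Hence $|y|\le Ce^{-P}$ on $[-R,R]$, and so $\|y\|\le C\sqrt R\,e^{-P}$. The claim follows with any $0<c<\pi\delta\eta/e$, a bound that depends only on $M$. ∎

## Appendix

*Proof of Corollary 1.* We use three classical facts.

* **Paley–Wiener** [19, Thm. XII]. A function $0\le F\in L^2$, not almost everywhere zero, equals $|\hat f|$ for some $f\in L^2$ supported in $[0,\infty)$ if and only if $\int(1+\xi^2)^{-1}\log F(\xi)\,d\xi>-\infty$.
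* **Hardy's theorem in $L^2$** [20]. If $e^{\pi at^2}f$ and $e^{\pi b\xi^2}\hat f$ are in $L^2$, with $a,b>0$ and $ab\ge1$, then $f=0$.
* **Metaplectic covariance** [21, Sec. 9.4]. For each $\mathbf A\in SL(2,\mathbb R)$ there is a unitary operator $Z$, which is also an automorphism of $\mathcal S$ and $\mathcal S'$, such that the spreading function of $ZHZ^{-1}$ is $s_H\circ\mathbf A^{-1}$ times a unimodular chirp. Thus $x$ identifies $\mathcal H_M$ if and only if $Zx$ identifies $\mathcal H_{\mathbf AM}$.

(a) Suppose $M$ contains no line. It is an intersection of closed half-planes, whose boundaries cannot all be parallel. By covariance we may assume $M\subseteq[\tau_0,\infty)\times[\nu_0,\infty)$. Let $u$ and $v$ equal $1$ on these two half-lines and $\infty$ elsewhere. Every pair $(u_r,v_1)$ is annihilating by the Paley–Wiener theorem, so part 1 of Theorem 3 applies.

Suppose $M$ contains a line. It then contains an open strip, which we may take to be $I\times\mathbb R$. Let $u$ be $1$ on the middle third of $I$ and $\infty$ elsewhere, and let $v=1$. This pair is not annihilating. Apply part 2 of Theorem 3 with small $\rho$.

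(b) Suppose the integral diverges. Let $u$ be $1$ on $[0,\infty)$ and $\infty$ elsewhere, and let $v(\nu)=e^{W(|\nu|)}$. If $u_rf$ and $v_1\hat f$ are in $L^2$, then $f$ is supported on a half-line, and
$$
\log|\hat f(\xi)|\le v_1(\xi)|\hat f(\xi)|-W(|\xi|-1)\qquad(|\xi|\ge1).
$$
The Paley–Wiener integral is therefore $-\infty$, so $f=0$, and part 1 of Theorem 3 applies. For a Doppler gap, take $v=\infty$ on the gap and $v=1$ elsewhere. If $\rho$ is less than half the length of the gap, then $v_\rho\hat f\in L^2$ forces $\hat f$ to vanish on an interval, and again $f=0$.

Suppose the integral converges. Then some $f$ supported in $[1,\infty)$ has $|\hat f(\xi)|=e^{-W(|\xi|+1)}/(1+\xi^2)$. Let $u$ be $1$ on $[1,\infty)$ and $\infty$ elsewhere, and let $v(\nu)=e^{W(|\nu|+1)}$. This pair is not annihilating, and $\mathcal H(u_1,v_1)$ is contained in the given class. Apply part 2 of Theorem 3.

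(c) Suppose $ab>1$. Choose $0<a''<a'<a$ and $0<b''<b'<b$ with $a''b''>1$. The class lies in $\mathcal H(u,v)$ with $u=e^{\pi a'\tau^2}$ and $v=e^{\pi b'\nu^2}$. The weights $u_r$ and $v_1$ dominate positive multiples of $e^{\pi a''\tau^2}$ and $e^{\pi b''\nu^2}$. So $(u_r,v_1)$ is annihilating by Hardy's theorem, and part 1 of Theorem 3 applies.

Suppose $ab\le1$. Apply Lemma 1 with $f(t)=e^{-\pi at^2}$ and $g=f'$. The spreading function (6) is bounded by a polynomial times $e^{-\pi(a\tau^2+\nu^2/a)}$, and $1/a\ge b$. ∎
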